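# Beyond Plan B: An Asymptotic Approximation Scheme for k-Adaptable Minimum-Cost Matroid Bases under a Continuous Budget

Claude

*Autonomous unpublished manuscript*

**Abstract** In $k$-adaptable robust optimization one prepares $k$ feasible solutions and implements the cheapest of them once the costs are known. For matroids with $n$ elements and continuous budgeted uncertainty, the problem is known to be polynomially solvable if $k\le 2$ or $k\ge n$. We treat all values in between, for minimum-cost bases with nonnegative costs. Our main result is a deterministic polynomial-time algorithm which returns $k$ bases whose worst-case cost is within a factor $1+O((\log k/k)^{1/3})$ of that of the best $k$ bases. Here $k$ is part of the input, and the factor does not depend on the matroid, the costs or the budget. Polynomial decay of the error is the best one can expect: for every fixed $k\ge3$, any ratio below $1+1/k$ is NP-hard to achieve, already for spanning trees. For $k=3$ we match this bound with a $4/3$-approximation. We also obtain a PTAS for the selection problem with $k$ part of the input. The main tool is a rounding theorem for weighted packings of bases whose loss is independent of the size of the matroid.

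**Keywords** Robust Optimization; k-Adaptability; Matroids; Budgeted Uncertainty; Approximation

## 1 Introduction and Motivation

Under the budgeted uncertainty of Bertsimas and Sim [3], finding one robust solution of a combinatorial problem is essentially as easy as solving the nominal problem. A single solution can be a poor hedge, however. The concept of $k$-adaptability [2, 11] allows $k$ prepared solutions, one of which is picked after the scenario is revealed. Buchheim and Kurtz [5] study the version without first-stage decisions, which we call (k-adapt). They show that it is tractable whenever the nominal problem is, provided that $k$ is at least the number $n$ of variables.

Chassein [6] approaches the problem from the other end (see also Chassein and Goerigk [7]). For fixed $k$ he decomposes it into polynomially many subproblems, and for $k=2$ he solves these subproblems over any matroid. He leaves larger $k$ to future research. Since then, the decomposition has been sharpened by Tan and Gao [21], the matroid subproblem for $k=2$ has received a combinatorial algorithm [12], and exact methods for small $k$ have been developed [8]. Choosing a single item is polynomially solvable for every $k$ [4]. To our knowledge, the complexity for spanning trees was open for every fixed $k\ge3$.

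The closest approximation results are due to Kurtz [15]. They hold for general convex uncertainty sets, depend on $n$ and on bounds for the costs, and are aimed at $k$ close to $n$ or a fixed fraction of $n$. They compare $k$ solutions with an unlimited number of solutions. Such a comparison cannot give a ratio that depends on $k$ alone. If one of $n$ items is to be chosen and the adversary distributes one unit of cost, then $k$ solutions achieve $1/k$, whereas $n$ solutions achieve $1/n$.

We show that, for minimum-cost matroid bases with nonnegative costs and a continuous budget, the problem becomes hard at $k=3$ and the hardness then fades as $k$ grows, however large $n$ is. If $\mathsf P\ne\mathsf{NP}$, the infimum $\rho_k$ of the ratios achievable in polynomial time satisfies

$$\rho_3=\frac43,\qquad 1+\frac1k\ \le\ \rho_k\ \le\ 1+O\!\left(\Big(\frac{\log k}{k}\Big)^{1/3}\right)\quad\text{for all }k\ge3 .$$

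The upper bound is our main result. It has no analogue for shortest paths. That problem contains the maximum $k$-splittable flow problem [1], for which ratios below $6/5$ are NP-hard for every fixed $k\ge2$ [14].

The algorithm rounds a configuration LP with grouped weights, a device familiar from bin packing [13]. We split matroids along tight sets as in the iterative refinement of Linhares, Olver, Swamy and Zenklusen [17], and we finish with a matroid version of the rounding of Shmoys and Tardos [20]. On its own, this last step may overload each element by the weight of a whole base, which can cost a constant factor for every $k$. The new ingredient is a flow argument that removes all of these overloads while giving up only a bounded number of bases.

### 1.1 Structure of this Paper

Section 2 turns (k-adapt) into a packing problem and relaxes it to polynomially many linear programs. Section 3 proves the rounding theorem. Section 4 contains the hardness results. Section 5 derives the approximation algorithms, with the main result in Theorem 5.1. Section 6 lists open questions. Two proofs concerning running times are deferred to the appendix.

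### 1.2 The Problem and Notation

Let $M$ be a matroid on a set $E$ of $n$ elements, given by an independence oracle. Let $c,d\in\mathbb Q_{\ge0}^E$ and $\Gamma\in\mathbb Q_{\ge0}$. We consider

$$\mathrm{OPT}=\min_{B_1,\dots,B_k\text{ bases of }M}\ \max_{\tilde c\in\mathcal U}\ \min_{j\in[k]}\ \tilde c(B_j),\tag{k-adapt}$$

where

$$\mathcal U=\Big\{\tilde c:\ \tilde c_e=c_e+d_e\delta_e,\ \ \delta\in[0,1]^E,\ \ \sum_{e\in E}\delta_e\le\Gamma\Big\}.$$

These assumptions hold throughout. Bases may be repeated. For $k>n$ the problem is solvable exactly in polynomial time [5], so in the algorithms we assume $k\le n$.

For a matroid $N$ we write $E(N)$ for its ground set, $r_N$ for its rank function and $P(N)$ for its base polytope. We use the following standard facts [10, 19], in which $\nu\ge0$.

**(F1)** The polytope $\nu P(N)$ consists of all $y\ge0$ with $y(A)\le\nu r_N(A)$ for all $A\subseteq E(N)$, with equality for $A=E(N)$. If equality holds for a set $A$, we call $A$ *tight*. In this case the restrictions of $y$ to $A$ and to its complement lie in $\nu P(N|A)$ and $\nu P(N/A)$. The union of a base of $N|A$ and a base of $N/A$ is a base of $N$.

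**(F2)** For $y\ge0$,
$$\max\{z(E(N)):0\le z\le y,\ z(A)\le\nu r_N(A)\ \forall A\}=\min_{A}\big(\nu r_N(A)+y(E(N)\setminus A)\big).$$

**(F3)** The intersection of the independence polytopes of two matroids is integral. A cheapest common independent set of given cardinality can be found in polynomial time.

**(F4)** Violated rank constraints and nonempty proper tight sets can be found by submodular function minimization. Hence linear programs with rank constraints are solvable in polynomial time.

## 2 General Reformulation

For $x\in\mathbb R_{\ge0}^E$ let $F(x)=\max_{\tilde c\in\mathcal U}\tilde c^Tx$. The function $F$ is nondecreasing and positively homogeneous. Linear programming duality gives, as in [3],

$$F(x)=\min_{\theta\ge0}\Big(\Gamma\theta+\sum_{e\in E}f_e^\theta(x_e)\Big),\qquad f_e^\theta(t)=c_et+\max(0,d_et-\theta).\tag{1}$$

The minimum is attained at $\theta=0$ or at a breakpoint $\theta=d_ex_e$. Each $f_e^\theta$ is convex and nondecreasing.

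A *packing* is a list of bases $B_j$ with weights $w_j\ge0$. Its *mass* is $W=\sum_jw_j$, and its *load* is the vector $x$ with $x_e=\sum_{j:e\in B_j}w_j$. The next lemma is the known reformulation from [5, 6].

**Lemma 2.1.** *If a packing of at most $k$ bases has mass $W>0$ and load $x$, then its bases have objective value at most $F(x)/W$ in (k-adapt). Some packing of $k$ bases has mass $1$ and a load $x^*$ with $F(x^*)=\mathrm{OPT}$.*

*Proof.* In every scenario, $\min_j\tilde c(B_j)\le\tilde c^Tx/W$. For fixed bases, the minimax theorem shows that the resulting bound is attained by the best weights. □

We call a packing as in the second statement *optimal*. If $c=0$, $\Gamma=1$ and $d>0$, then $F(x)=\max_ed_ex_e$. This gives the following special case.

**Observation 2.2.** *If $c=0$, $\Gamma=1$ and $d>0$, then $1/\mathrm{OPT}$ is the largest mass of a packing of $k$ bases whose load respects the capacities $1/d_e$.*

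Next we restrict the weights to a small set. Let $q\ge4$ be a power of two and define

$$S=\{1,\dots,2q\}\cup\{a2^b:\ a,b\in\mathbb Z,\ q<a\le2q,\ 1\le b\le\log_2q-1\}.$$

Then $|S|=q(\log_2q+1)$ and $\max S=q^2$.

**Lemma 2.3.** *There is a packing of at most $k+k/q$ bases, with weights in $S$ and mass at least $(q-2)k$, whose load $\hat x$ lies in $\{0,\dots,qk\}^E$ and satisfies $F(\hat x)\le qk\cdot\mathrm{OPT}$.*

*Proof.* Multiply the weights of an optimal packing by $qk$ and round them down to integers. The mass is now at least $(q-1)k$. Replace each base by copies of weight $q^2$ and at most one copy of smaller positive weight, keeping its total weight. This gives at most $k+qk/q^2$ bases.

Finally, round each weight $w$ down to an element of $S$. Nothing is lost if $w\le2q$. If $2^bq<w\le2^{b+1}q$ with $b\ge1$, the loss is less than $2^b<w/q$. So the remaining mass is at least $(1-1/q)(q-1)k\ge(q-2)k$. The load is integral and at most $qk\,x^*$, which proves the remaining claims. □

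A *configuration* is a vector $C\in\mathbb Z_{\ge0}^S$. It records how many bases of each weight contain a given element. For any $v\in\mathbb R^S_{\ge0}$ we write $\ell(v)=\sum_{s\in S}sv_s$, so $\ell(C)$ is the load of that element.

In the following linear program, $\nu_s$ stands for the number of bases of weight $s$. Each element $e$ chooses a distribution $\lambda_e$ over the configurations with $\ell(C)\le qk$.

$$\begin{aligned}
\min\ &\sum_{e\in E}\sum_C\lambda_{e,C}\,f_e^\theta(\ell(C))&&&&(\mathrm{LP}(\theta))\\
\text{s.t. }&\sum_C\lambda_{e,C}=1&&\forall e\in E\\
&y^s_e=\sum_C\lambda_{e,C}\,C_s&&\forall e\in E,\ s\in S\\
&y^s\in\nu_sP(M)&&\forall s\in S\\
&\sum_{s\in S}\nu_s\le k+k/q,\qquad\sum_{s\in S}s\nu_s\ge(q-2)k\\
&\lambda,\nu\ge0
\end{aligned}$$

We denote its optimal value by $\mathrm{LP}(\theta)$ as well. Let $\Theta=\{d_et:e\in E,\ t\in\{0,\dots,qk\}\}$.

**Lemma 2.4.** *Problem $(\mathrm{LP}(\theta))$ is feasible and can be solved in time polynomial in the input size and $q$. Some $\theta\in\Theta$ satisfies $\Gamma\theta+\mathrm{LP}(\theta)\le qk\cdot\mathrm{OPT}$.*

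*Proof.* The packing of Lemma 2.3 defines a feasible solution. A minimizer of (1) for $\hat x$ lies in $\Theta$, which gives the inequality.

To solve the program, consider the acyclic digraph with nodes $0,\dots,qk$ and a sink. It has arcs $(t,t+s)$ of cost zero for $s\in S$, and an arc of cost $f_e^\theta(t)$ from each $t$ to the sink. Replace $\lambda_e$ by a unit flow from $0$ to the sink, and let $y_e^s$ be the total flow on the arcs $(t,t+s)$. The new program has polynomially many variables and is solvable by (F4). Path decomposition converts its solutions into distributions of polynomial support with the same cost and the same $y$. Conversely, every distribution defines such a flow. □

## 3 The Rounding Problem

In this section $S$ is an arbitrary set of $m$ positive integers with maximum $\tau$, and the functions $f_e:\mathbb R_{\ge0}\to\mathbb R$ are convex and nondecreasing. A *fractional solution* consists of rational numbers $\nu_s\ge0$ and finitely supported rational distributions $\lambda_e$ over configurations, such that the means $y_e^s=\sum_C\lambda_{e,C}C_s$ satisfy $y^s\in\nu_sP(M)$. Its *cost* is $\sum_e\sum_C\lambda_{e,C}f_e(\ell(C))$. We write $y_e=(y_e^s)_{s\in S}$.

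Our goal is to find

$$\nu_s'=\max\big(0,\lfloor\nu_s-\tau/s\rfloor\big)$$

bases of each weight $s$ without any increase in cost.

### 3.1 Two Lemmas on Base Polytopes

For $v\in\mathbb R^S_{\ge0}$ define the *rounded load*

$$\Lambda(v)=\sum_{t=1}^\tau\Big\lceil\sum_{s\ge t}v_s\Big\rceil .$$

Without the ceilings this sum equals $\ell(v)$. Therefore

$$\Lambda(v)\le\ell(v)+\tau,\qquad\text{and}\qquad\Lambda(v)=\ell(v)\text{ for integral }v.\tag{2}$$

**Lemma 3.1.** *Suppose that for each $s\in S$ the vector $y^s$ dominates a point $z^s\in\nu'_sP(M)$. Then one matroid intersection computation yields a packing with $\nu'_s$ bases of weight $s$ for each $s$, whose load satisfies $x_e\le\Lambda(y_e)$ for all $e$.*

*Proof.* Let $J$ contain $\nu'_s$ indices of each weight $s$, and let $s_j$ be the weight of index $j$. We define two matroids on $E\times J$. The first is the direct sum of $|J|$ copies of $M$. The second is the laminar matroid which, for every $e\in E$ and $t\in[\tau]$, allows at most $\lceil\sum_{s\ge t}y_e^s\rceil$ pairs $(e,j)$ with $s_j\ge t$.

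The vector with entries $z_e^{s_j}/\nu'_{s_j}$ lies in both independence polytopes, and its entries sum to $|J|\,r_M(E)$. By (F3) there is a common independent set of this cardinality. It consists of one base $B_j$ for each $j\in J$, and

$$x_e=\sum_{t=1}^\tau|\{j:e\in B_j,\ s_j\ge t\}|\le\Lambda(y_e).\qquad\square$$

**Lemma 3.2.** *Let $z\in\nu P(N)$ and $0\le y\le z$ with $\sum_e(z_e-y_e)\le t$. If $0\le\nu'\le\nu-t$, then $y$ dominates a point of $\nu'P(N)$.*

*Proof.* Let $A\subseteq E(N)$ and $\kappa=r_N(E(N))-r_N(A)$. By (F2) it suffices to show $y(E(N)\setminus A)\ge\nu'\kappa$. This is trivial for $\kappa=0$. For $\kappa\ge1$,

$$y(E(N)\setminus A)\ge z(E(N)\setminus A)-t\ge\nu\kappa-t\ge\nu'\kappa.\qquad\square$$

### 3.2 The Rounding Procedure

By (2), Lemma 3.1 does not increase the cost of an element that has a single configuration. The same is true for an element whose mean load has first been reduced by $\tau$. We cannot afford this reduction on all elements. We therefore split the matroid into minors, separately for each weight. By Lemma 3.2 each minor can afford a total reduction of $\tau$, and the losses in different minors for the same weight do not add up.

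A *block* is a pair $(s,N)$, where $s\in S$ and $N$ is a minor of $M$ with nonempty ground set. Each block is either *live* or *retired*. Each element is either *open* or *settled*. An open element $e$ has a distribution $\lambda_e$ with mean $y_e$. A settled element has only a vector $y_e\ge0$, which never changes again. Initially all elements are open, and the blocks are $(s,M)$ for $s\in S$, all of them live.

We maintain four invariants, which clearly hold at the start.

- **(I1)** For each $s$, the ground sets of the blocks $(s,N)$ partition $E$. Choosing a base in each of these blocks gives a base of $M$.
- **(I2)** If $(s,N)$ is live, then $y^s|_{E(N)}\in\nu_sP(N)$.
- **(I3)** If $(s,N)$ is retired, then $y^s|_{E(N)}$ dominates a point of $\nu'_sP(N)$, and $y_e^s=0$ for all open $e\in E(N)$.
- **(I4)** The initial cost is an upper bound for
$$\Phi=\sum_{e\text{ open}}\sum_C\lambda_{e,C}f_e(\ell(C))+\sum_{e\text{ settled}}f_e(\Lambda(y_e)).$$

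**Algorithm 1.** While there is an open element, execute the first applicable step.

1. **Settle.** If an open element has only one configuration in its support, declare it settled.

2. **Split.** If a live block $(s,N)$ has a set $\emptyset\ne A\subsetneq E(N)$ with $y^s(A)=\nu_sr_N(A)$, replace it by the live blocks $(s,N|A)$ and $(s,N/A)$.

3. **Shift.** If there are more open elements than live blocks, choose two different configurations $C^e,D^e$ in the support of each open $e$. Find an integral vector $\mu\ne0$ with
$$\sum_{e\in E(N),\ e\text{ open}}\mu_e(C^e_s-D^e_s)=0\quad\text{for all live }(s,N).$$
Choose its sign so that $\sum_e\mu_e\big(f_e(\ell(C^e))-f_e(\ell(D^e))\big)\le0$. Add $\epsilon\mu_e$ to $\lambda_{e,C^e}$ and subtract it from $\lambda_{e,D^e}$, where $\epsilon\ge0$ is maximal subject to $\lambda\ge0$ and (I2).

4. **Pay.** Otherwise, build a network with the following arcs:
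   - from a source to each open element, with capacity $\tau$;
   - from each open $e$ to each live $(s,N)$ with $e\in E(N)$, with capacity $sy_e^s$;
   - from each live block to a sink, with capacity $\tau$.

   Compute a maximum flow $g$, and let $R$ be the set of nodes reachable from the source in the residual network. For every live block $(s,N)\notin R$, subtract $g(e,(s,N))/s$ from $y_e^s$ for all open $e\in E(N)$, and retire the block. Settle all open elements outside $R$. For each open $e\in R$ and each newly retired block $(s,N)$ containing it, set coordinate $s$ to zero in all configurations of $e$.

**Lemma 3.3.** *All steps preserve the invariants. Every Pay step retires at least one block.*

*Proof.* A Settle step leaves $\Phi$ unchanged by (2). A Split step preserves the invariants by (F1).

In a Shift step, $\mu$ exists because the homogeneous system has more unknowns than equations. The number $\epsilon$ is finite because $\mu\ne0$. Invariants (I2) and (I4) hold by the choice of $\epsilon$ and of the sign. If an open element lies in a retired block $(s,N)$, then by (I3) all configurations in its support vanish in coordinate $s$. Hence retired blocks are not affected.

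Now consider a Pay step. The definition of $R$ has three consequences.

- (a) Every arc from an element in $R$ to a block outside $R$ is saturated.
- (b) Every open element outside $R$ receives flow $\tau$ and sends none of it to a block in $R$.
- (c) Every arc from a block in $R$ to the sink is saturated.

The blocks in $R$ stay live and their vectors are unchanged, so (I2) is preserved.

In a newly retired block $(s,N)$, the capacities ensure that $y^s$ stays nonnegative and decreases by at most $\tau/s$ in total. If $\nu'_s>0$, Lemma 3.2 gives the domination required in (I3). If $\nu'_s=0$, it is trivial. The elements that stay open lie in $R$, so by (a) their new value $y_e^s$ is zero. This proves (I3). It also shows that the modified distributions have the correct means.

It remains to check (I4). The cost of an element that stays open does not increase, since $f_e$ is nondecreasing. For a newly settled element, (b) gives $\ell(y_e^{\rm new})=\ell(y_e^{\rm old})-\tau$. By (2), monotonicity and Jensen's inequality,

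$$f_e(\Lambda(y_e^{\rm new}))\le f_e(\ell(y_e^{\rm old}))\le\sum_C\lambda_{e,C}f_e(\ell(C)).$$

For the last claim, note that at a Pay step there are at least as many live blocks as open elements, and at least one open element. Suppose that all live blocks lie in $R$. By (c), the flow value is $\tau$ times their number. Then all arcs leaving the source are saturated, so $R$ contains only the source. This is a contradiction. □

**Lemma 3.4.** *If the $f_e$ can be evaluated at integers in polynomial time, Algorithm 1 terminates in time polynomial in the encoding length of the fractional solution.*

The proof can be found in the appendix.

**Theorem 3.5.** *Let $S$ be a set of $m$ positive integers with maximum $\tau$, and let the functions $f_e$ be convex and nondecreasing. For every fractional solution $(\nu,\lambda)$ there is a packing with weights in $S$ such that*

1. *it has at most $\sum_s\nu_s$ bases,*
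2. *its mass is at least $\sum_ss\nu_s-2m\tau$, and*
3. *its load $x$ satisfies $\sum_ef_e(x_e)\le\sum_e\sum_C\lambda_{e,C}f_e(\ell(C))$.*

*If the $f_e$ can be evaluated at integers in polynomial time, it can be computed in time polynomial in the encoding length of $(\nu,\lambda)$, in $\tau$ and in $\sum_s\nu_s$.*

*Proof.* Run Algorithm 1. The bound on the number of steps in the proof of Lemma 3.4 holds for arbitrary $f_e$, so it ends with all elements settled. By (I2) and (I3), the restriction of $y^s$ to each block $(s,N)$ dominates a point of $\nu'_sP(N)$. By (I1) these points together form a point of $\nu'_sP(M)$.

Lemma 3.1 now gives a packing with $\sum_ef_e(x_e)\le\sum_ef_e(\Lambda(y_e))=\Phi$, and (I4) yields the third property. The first two follow from $\nu'_s\le\nu_s$ and $s\nu'_s\ge s\nu_s-\tau-s\ge s\nu_s-2\tau$. □

## 4 Complexity Results for Problem (k-adapt)

### 4.1 The Minimum Spanning Tree Problem

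The tractability of two prepared bases [6] does not extend to three.

**Theorem 4.1.** *For every fixed $k\ge3$, problem (k-adapt) for spanning trees in multigraphs is strongly NP-hard. Unless $\mathsf P=\mathsf{NP}$, it has no polynomial-time $\beta$-approximation with $\beta<1+1/k$. Both statements hold even if $c=0$, $\Gamma=1$ and $d\in\{\frac12,1\}^E$.*

*Proof.* We reduce from the Hamiltonian path problem in simple cubic graphs, which is NP-complete [9]. Let $G$ be such a graph with vertex set $V$, and fix $v_0\in V$. Add a vertex $o$ and an edge $e_0=ov_0$. The edge $e_0$ and all edges of $G$ are *thick* and have capacity $2$. In addition, join each $v\in V$ to $o$ by $k-2$ parallel *thin* edges of capacity $1$. By Observation 2.2 it suffices to prove the following two claims.

*If $G$ has a Hamiltonian path $H$, there is a feasible packing of $k$ trees with mass $k+1$.*

Let $T_1=H+e_0$ have weight $2$. In $G-E(H)$, the two ends of $H$ have degree $2$ and all other vertices have degree $1$. So this graph is a forest without isolated vertices. Color it properly with the colors $2$ and $3$, and let every vertex pick one incident edge of the forest.

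For $j=2,\dots,k$, let $T_j$ contain the picked edge of every vertex of color $j$, and one thin edge at every other vertex of $V$. Each vertex of color $j$ is then attached to a neighbor which is attached to $o$, so $T_j$ is a spanning tree. Give these trees weight $1$. Every vertex needs a thin edge in exactly $k-2$ of them, so no thin edge has to be used twice. The edges of the forest occur only in $T_2$ and $T_3$. Hence all capacities are respected.

*If there is a feasible packing of $k$ trees with mass greater than $k$, then $G$ has a Hamiltonian path.*

Let the trees $T_1,\dots,T_k$ have weights $w_1\ge\dots\ge w_k\ge0$. Then $w_1>1$. A tree of weight greater than $1$ has no thin edge and therefore contains $e_0$. It follows that $w_1\le2$ and $w_2\le1$.

If $T_1$ shared an edge with some $T_j$, $j\ge2$, then $w_1+w_j\le2$ and the mass would be at most $k$. If two other trees shared a thin edge, their weights would sum to at most $1$, and the mass would be at most $2+1+(k-3)=k$. So neither happens.

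Consequently, for every $v\in V$ one of the $k-1$ trees $T_2,\dots,T_k$ has no thin edge at $v$. This tree contains an edge of $G$ at $v$ which is not in $T_1$. Thus $T_1-e_0$ is a spanning tree of $G$ with maximum degree at most $2$. □

**Remark 4.2.** Exact NP-hardness carries over to the matroid maximization problem of [6]. Give each edge the profit interval $[1-d_e,1]$. Profits are nonnegative, so some optimal solution consists of spanning trees, and its value is $|V|-\mathrm{OPT}$.

### 4.2 Partition Matroids

The bases of a partition matroid select a prescribed number of elements from each part of a partition of $E$. The selection problem is the case of a single part.

**Theorem 4.3.** *If $k$ is part of the input, problem (k-adapt) has no FPTAS for partition matroids with two parts, unless $\mathsf P=\mathsf{NP}$.*

*Proof.* Take an instance $s_1,\dots,s_k$ of the strongly NP-complete 3-partition problem [9], with $k=3h$, $\sum_is_i=hL$ and $L/4<s_i<L/2$. The first part has $k$ elements with capacities $s_i$. The second part has $h$ elements with capacity $L$. A base selects one element from each part.

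A packing of $k$ bases with mass $hL$ saturates every element. Its bases therefore use different elements of the first part and have weights $s_1,\dots,s_k$. The second part groups these weights into a 3-partition. Conversely, every 3-partition gives such a packing.

For fixed bases, maximizing the mass is a bipartite $b$-matching LP, whose value is an integer. So in a no-instance the largest mass is at most $hL-1$. By Observation 2.2, an FPTAS would distinguish the two cases. □

## 5 Approximating Problem (k-adapt)

### 5.1 Many Prepared Solutions

**Algorithm 2.** Let $q\ge4$ be a power of two.

1. Solve $(\mathrm{LP}(\theta))$ for all $\theta\in\Theta$, and choose $\theta$ minimizing $\Gamma\theta+\mathrm{LP}(\theta)$.
2. Apply Theorem 3.5 to the corresponding solution, with $f_e=f_e^\theta$.
3. Return the $k$ heaviest bases of the packing, or all of them if there are fewer.

**Theorem 5.1.** *Consider (k-adapt) for an arbitrary matroid, with $c,d\ge0$ and $\Gamma\ge0$. If $q\ge4$ is a power of two with $2q^3(\log_2q+1)\le k$, then Algorithm 2 runs in polynomial time and has approximation ratio*

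$$\frac{q+1}{q-3}.$$

*Consequently, (k-adapt) has a deterministic polynomial-time approximation algorithm with ratio $1+O((\log k/k)^{1/3})$, where $k\ge2$ is part of the input and the hidden constant is absolute.*

*Proof.* Since $q\le k\le n$, the running time is polynomial by Lemma 2.4 and Theorem 3.5.

We have $m=q(\log_2q+1)$ and $\tau=q^2$, so $2m\tau\le k$. Hence the packing of Step 2 has mass at least $(q-3)k$ and at most $k(q+1)/q$ bases. By (1), Theorem 3.5 and Lemma 2.4, its load $x$ satisfies

$$F(x)\le\Gamma\theta+\sum_ef^\theta_e(x_e)\le\Gamma\theta+\mathrm{LP}(\theta)\le qk\cdot\mathrm{OPT}.$$

The $k$ heaviest bases carry at least the fraction $q/(q+1)$ of the mass, and their load is at most $x$. By Lemma 2.1, their objective value is at most

$$\frac{qk\cdot\mathrm{OPT}}{(q-3)k\cdot q/(q+1)}=\frac{q+1}{q-3}\,\mathrm{OPT}.$$

For $k\ge384$ an admissible $q$ exists, and the largest one is of order $(k/\log k)^{1/3}$. For smaller $k$ we use Theorem 5.5 below. □

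**Remark 5.2.** The guarantee of Algorithm 2 also holds if the budget is replaced by a system $A\delta\le b$ with $A,b\ge0$ and a fixed number of rows, as considered for $k=1$ in [18]. In (1), $\theta$ becomes a vector, $\Gamma\theta$ becomes $b^T\theta$, and the threshold of $e$ becomes $(A^T\theta)_e$. For $\Theta$ take the nonnegative vertices of the arrangement of the hyperplanes $\theta_i=0$ and $(A^T\theta)_e=d_et$ with $t\in\{0,\dots,qk\}$. There are polynomially many, and nothing else in the proof changes.

### 5.2 Few Prepared Solutions

Baier, Köhler and Skutella [1] observed for flows that equal weights lose at most a factor $2$. Over matroids, equal weights lead to a tractable problem [16]. We show that one base may be lighter than the others, and that this freedom suffices to match Theorem 4.1 for $k=3$.

Let $k\ge2$. We call a packing *almost uniform* if it has $k-1$ bases of some weight $a$ and one base of weight $b$, where $0\le b\le a$.

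**Lemma 5.3.** *Some almost uniform packing with mass $W>0$ and load $x$ satisfies $F(x)/W\le(2-2/k)\,\mathrm{OPT}$.*

*Proof.* Take an optimal packing with bases $B_1,\dots,B_k$. Scale its weights $w_j$ so that the $k$-th largest of the quotients $w_j/i$, for $j\in[k]$ and $i=1,2,\dots$, equals $1$. Let $T=\sum_jw_j$. It suffices to find an almost uniform packing of mass at least $kT/(2k-2)$ made of copies of these bases, in which the copies of $B_j$ have total weight at most $w_j$.

*Case 1: $T\le2k-2$.* At least $k$ quotients are at least $1$, so $\sum_j\lfloor w_j\rfloor\ge k$. We can take $k$ copies of weight $1$.

*Case 2: $T=2k-2+\eta$ with $\eta>0$.* Select $k-1$ largest quotients, and let $p_j$ of them belong to index $j$. All other quotients are at most $1$, so $w_j\le p_j+1$. The nonnegative numbers $p_j+1-w_j$ sum to $2k-1-T=1-\eta$.

Some index $j_0$ has $p_{j_0}=0$. Set $b=w_{j_0}\le1$. This index contributes $1-b$ to the above sum, so every $j\ne j_0$ satisfies $p_j+1-w_j\le b-\eta$. Set

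$$a=1+\frac{1-b+\eta}{k-1}\ \ge\ b .$$

For $j\ne j_0$ we get $p_ja\le p_j+1-b+\eta\le w_j$. So we may take $p_j$ copies of $B_j$ with weight $a$, and one copy of $B_{j_0}$ with weight $b$. The mass is

$$(k-1)a+b=k+\eta\ge k+\frac{k\eta}{2k-2}=\frac{kT}{2k-2}.\qquad\square$$

**Lemma 5.4.** *Among the almost uniform packings of mass $1$, one whose load minimizes $F$ can be found in polynomial time.*

The proof can be found in the appendix. Lemmas 2.1, 5.3 and 5.4 and Theorem 4.1 together give the following result.

**Theorem 5.5.** *For every matroid, $c,d\ge0$ and $k\ge2$, problem (k-adapt) has a polynomial-time $(2-2/k)$-approximation. For $k=3$ the ratio is $4/3$, which is best possible unless $\mathsf P=\mathsf{NP}$, even for spanning trees.*

### 5.3 The Selection Problem

Theorem 5.1 yields a PTAS for every class of matroids on which the problem is polynomially solvable for each fixed $k$. We spell this out for partition matroids, where Theorem 4.3 excludes an FPTAS.

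**Corollary 5.6.** *For $c,d\ge0$ and $k$ part of the input, problem (k-adapt) has a PTAS for partition matroids, and in particular for the selection problem.*

*Proof.* Given $\epsilon>0$, choose $k_0$ such that the ratio in Theorem 5.1 is at most $1+\epsilon$ for all $k\ge k_0$.

For $k<k_0$ we solve the problem exactly. For fixed $k$ it reduces to polynomially many subproblems in which the weights and $\theta$ are given and $\sum_ef_e^\theta(x_e)$ is minimized over all $k$-tuples of bases ([6, Theorem 2.2], and [21, Theorem 3.1] for fractional $\Gamma$). Such a subproblem separates over the parts. Within a part, a dynamic program scans the elements and stores how many of them each base has selected. It has at most $(n+1)^k$ states per element and $2^k$ transitions per state. □

## 6 Conclusions and Future Research

For minimum-cost matroid bases with nonnegative costs and a continuous budget, exact optimization is NP-hard for every fixed $k\ge3$. Nevertheless, the achievable relative error decays polynomially in $k$, uniformly over all instances. By Observation 2.2, the same bounds hold for packing at most $k$ weighted spanning trees into a capacitated graph.

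We have not determined the rate of decay. The exponent lies between $1/3$ and $1$, and we know the exact threshold only for $k\le3$. Algorithm 2 is also of a theoretical nature: it relies on the ellipsoid method, and its stated ratio improves on $2-2/k$ only from $k=4096$ on. A combinatorial algorithm with better constants would be valuable. Finally, our approximation results concern minimization. Chassein [6] shows that maximization can behave very differently, and we leave the approximability of matroid maximization with $k\ge3$ open.

## Appendix

**Proof of Lemma 3.4.** There are at most $n$ Settle steps. By (I1) there are at most $m(n-1)$ Split steps and never more than $mn$ blocks. Retired blocks stay retired, so by Lemma 3.3 there are at most $mn$ Pay steps.

A Shift step keeps $y^s(E(N))$ constant in every live block. By the maximality of $\epsilon$, it therefore removes a configuration from a support or makes a nonempty proper subset of a live block tight. In the second case a Split step occurs before the next Shift step. No step increases the size of a support. Hence the number of steps is polynomial.

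Each step needs only linear algebra, a maximum flow computation, or (F4). In particular, $\epsilon$ is the optimum of a linear program in one variable.

It remains to bound the encoding lengths. The entries of the configurations never increase. So by Cramer's rule, $\mu$ can be chosen with encoding length bounded by a fixed polynomial in the original input. Let $D$ be a common denominator of the current values of $\nu$, $\lambda$ and $y$.

- In a Shift step, $\epsilon$ is the slack of one constraint, which is a multiple of $1/D$, divided by an integer of polynomial length.
- In a Pay step, the flow can be chosen in multiples of $1/D$. The new values then have the common denominator $D\prod_{s\in S}s$.

Thus each step adds at most a fixed polynomial to $\log D$. The probabilities are at most $1$, and the entries of $y$ are bounded by the largest entry of an initial configuration. So all numbers have polynomial length. □

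**Proof of Lemma 5.4.** For mass $1$ we have $b\in[0,1/k]$ and $a=(1-b)/(k-1)$. In (1) we may assume $\theta\in[0,\max_ed_e]$.

We enumerate $b$ and $\theta$ jointly, as in [21]. Subdivide this rectangle by the $O(nk)$ lines

$$\theta=d_e(ia+zb),\qquad e\in E,\quad i\in\{0,\dots,k-1\},\quad z\in\{0,1\}.$$

For any fixed bases, $\Gamma\theta+\sum_ef_e^\theta(x_e)$ is affine in $(b,\theta)$ on each cell. So it suffices to try the $O(n^2k^2)$ vertices of the subdivision.

Fix such a vertex. We must minimize $\sum_ef_e^\theta(x_e)$ over bases $B_1,\dots,B_{k-1}$ of weight $a$ and a base $B_k$ of weight $b$. Give each element $k$ *slots*. A triple $(e,j,t)\in E\times[k]\times[k]$ means that $B_j$ contains $e$ and occupies slot $t$ of $e$. We define two matroids on the triples.

- In the first, a set is independent if, for each $j$, its triples with index $j$ have distinct elements $e$ that form an independent set of $M$. This is a direct sum of parallel extensions of $M$.
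- In the second, a set is independent if it uses each pair $(e,t)$ at most once.

The common independent sets of cardinality $k\,r_M(E)$ are exactly the $k$-tuples of bases together with an assignment to distinct slots.

Write $f=f_e^\theta$. The triple $(e,j,t)$ costs $h_t$ if $j<k$ and $l_t$ if $j=k$, where

$$h_t=f(ta)-f((t-1)a),\qquad l_t=f((t-1)a+b)-f((t-1)a).$$

Since $f$ is convex and $0\le b\le a$, the three sequences $h_t$, $l_t$ and $h_t-l_t$ are nondecreasing in $t$. For given bases, a cheapest assignment at $e$ therefore uses the lowest slots, and gives the highest of these to $B_k$ if $e\in B_k$. Its cost telescopes to $f(x_e)-f(0)=f(x_e)$. Hence a cheapest common independent set of cardinality $k\,r_M(E)$, found by (F3), solves the problem for this vertex. □
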